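# The Approximation Threshold of the γ-Connected Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the γ-connected assignment problem, each of the $n$ vertices of a graph receives one of $k$ colors at a given cost, and color $q$ may induce at most $\gamma_q$ components. Poggi de Aragão and Uchoa proved the problem NP-hard. We strengthen their theorem to an optimal gap, for every fixed $k\ge2$ and $\varepsilon>0$. It is NP-hard to tell whether cost zero is attainable with one component per color, or whether even $n^{1-\varepsilon}$ components per color save at most a fraction $\varepsilon$ of the cost of using a single color. When non-negative profits are maximized and the $\gamma_q$ are fixed, the best polynomial-time ratio is exactly $1/k$, unless P = NP. It is exactly $1/(r+1)$ if only $r<k$ colors are constrained. The hardness holds on bipartite graphs of degree bounded in terms of $k$ and $\varepsilon$, and on chordal graphs. For two colors, both constrained, it holds at maximum degree three. With a single constrained color, the profit version has an approximation scheme on planar graphs.

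**Keywords:** Assignment, Clustering, Convex Recoloring, Hardness of Approximation

## 1 Introduction

An instance of the γ-*CONNECTED ASSIGNMENT PROBLEM* (γ-CAP) consists of a graph $G=(V,E)$ on $n$ vertices, colors $1,\dots,k$, positive integers $\gamma_1,\dots,\gamma_k$, and a cost $c_{iq}$ for each vertex $i$ and color $q$. An assignment is a partition $P=(P_1,\dots,P_k)$ of $V$, with empty classes allowed. It is feasible if each $P_q$ induces at most $\gamma_q$ components. One seeks a feasible assignment minimizing $c(P)=\sum_q\sum_{i\in P_q}c_{iq}$. In **Max γ-CAP**, the costs are replaced by profits $p_{iq}\ge0$, whose sum is maximized.

**Example 1** *A region made of small districts is to be shared among $k$ contractors. The revenue of each contractor in each district is known, and each territory must be contiguous. A careless planner awards the whole region to the contractor with the largest total revenue. This secures a fraction $1/k$ of the optimum without a look at the map. Can an efficient method that uses the map guarantee more?*

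We show that on general graphs it cannot, unless P = NP.

Poggi de Aragão and Uchoa [17] proved γ-CAP NP-complete for $k=2$ and $\gamma=(1,n)$, even on planar, bipartite or grid graphs. Later hardness results were obtained under other names. Deciding whether cost zero is attainable with $\gamma=(1,1)$ is NP-complete (van 't Hof et al. [11]), also on planar graphs (Gray et al. [8]). In convex recoloring (Moran and Snir [15]), a coloring is given and as few vertices as possible must be changed to make every color connected. Campêlo et al. [4] proved this NP-hard on grids for each $k\ge2$. Moura and Wakabayashi [16] excluded the ratio $n^{1-\varepsilon}$ on bipartite graphs, also when a fixed number of components is allowed. Lin et al. [14] give a recent account of this literature. Bandopadhyay et al. [2] study the exact and parameterized complexity of Max γ-CAP with all $\gamma_q=1$.

A large ratio between two costs does not answer the question in Example 1, because both costs may be negligible next to the total revenue. What is needed is a gap that covers the whole range of possible values.

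Call color $q$ *free* if $\gamma_q\ge n$, and *bounded* otherwise. Throughout, the bounded colors are $1,\dots,r$, and
$$\kappa=\min\{k,r+1\},\qquad U=\min_q\sum_{i\in V}c_{iq}.$$
If $G$ is connected and the costs are non-negative, the optimum lies between $0$ and $U$. For all fixed $k\ge2$ and $r\ge1$, we prove it NP-hard to decide which end of this interval the optimum is close to, even when the bounded colors may use $n^{1-\varepsilon}$ components. It follows that $1/\kappa$ is the approximation threshold of Max γ-CAP. We know of no earlier determination of this threshold for any $k\ge2$. For convex recoloring with $k$ colors we obtain the gap $n^\varepsilon$ versus $(1-1/k-\varepsilon)n$. This implies the ratio of [16], and the constant $1-1/k$ is best possible.

The proof nests copies of a hard instance inside each other. This way of amplifying a gap was used by Karger et al. [12] for longest paths, by Kortsarz and Nutov [13] for trees under a vertex-cost budget, and by Duarte et al. [5] for largest bonds. Our case $r=1$ is closest to [13], and our degree-three construction substitutes graphs for edges as in [5]. The exact constant for every $k$ comes from an inequality on a single color class (Lemma 2), which can be summed over the colors.

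Section 2 contains the hardness results and the algorithms that match or limit them. Section 3 applies the same construction to the two integer programming formulations of [17].

## 2 Problem Complexity

We treat general graphs first and restricted classes afterwards. A gap problem is called NP-hard if a polynomial reduction maps satisfiable formulas to its "yes" case and unsatisfiable ones to its "no" case. We write $[s]=\{1,\dots,s\}$.

### 2.1 NP-Hard Cases

Fix integers $k\ge2$ and $1\le r\le k$, and a rational $0<\varepsilon<1/2$.

> **Gap γ-CAP**
>
> **Instance:** Connected graph $G$ on $n$ vertices; integer costs $0\le c_{iq}\le n$, with $U>0$.
>
> **Yes:** Some assignment in which each of the colors $1,\dots,r$ is connected has cost $0$ if $r=k$, and cost at most $\varepsilon U$ if $r<k$.
>
> **No:** Every assignment in which each of the colors $1,\dots,r$ has at most $n^{1-\varepsilon}$ components has cost at least $(1-\varepsilon)U$.

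**Theorem 1** *Gap γ-CAP is NP-hard. This holds on bipartite graphs whose maximum degree is bounded by a function of $k$ and $\varepsilon$, and also on chordal graphs. If $r=k$, costs in $\{0,1\}$ suffice.*

The statement covers at once all vectors γ with $\gamma_1,\dots,\gamma_r\le n^{1-\varepsilon}$ and the other colors free. The case $k=2$, $r=1$ implies Theorem 1 of [17].

We use two standard consequences of the PCP theorem [1].

> **Gap 3SAT-5**
>
> **Instance:** CNF formula in which every clause has three distinct variables and every variable occurs in five clauses.
>
> **Yes:** The formula is satisfiable.
>
> **No:** Every truth assignment falsifies at least a fraction $\beta$ of the clauses.

> **Gap Label Cover**
>
> **Instance:** Bipartite graph with sides $W$ and $Z$, all degrees being $d$ in $W$ and $d'$ in $Z$; a surjection $\pi_{wz}:A\to B$ for each edge $wz$. Labels $a_w\in A$ and $b_z\in B$ satisfy $wz$ if $\pi_{wz}(a_w)=b_z$.
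>
> **Yes:** Some labeling satisfies all edges.
>
> **No:** Every labeling satisfies at most a fraction $\sigma$ of the edges.

The first problem is NP-hard for some constant $\beta>0$ (Feige [6]). The second is NP-hard for every $\sigma>0$, with $A,B,d,d'$ depending only on $\sigma$. It is obtained by parallel repetition (Raz [18]) of the clause–variable game of the first.

Our first lemma is a variant of a theorem of Guruswami and Lee [9]. Since we allow large hyperedges, the list decoding familiar from covering problems [6, 7] gives a short proof.

**Lemma 1** *For every integer $s\ge2$ and every $0<\eta<1$ there are constants $0<\delta\le1$ and $\Delta$ with the following property. Given a hypergraph $H=(X,\mathcal E)$, with $\mathcal E$ a nonempty multiset, degrees at most $\Delta$ and hyperedge sizes between $s$ and $\Delta$, it is NP-hard to distinguish these cases:*

- *Yes: $X$ splits into $s$ classes of equal size, each meeting every hyperedge.*
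- *No: every $I\subseteq X$ with $|I|\ge\eta|X|$ contains at least $\delta|\mathcal E|$ hyperedges.*

**Proof:** Put $h=s\ln(2/\eta)$ and reduce from Gap Label Cover with $\sigma=\eta/(4h)$. Let $X$ consist of all pairs $(w,f)$ with $w\in W$ and $f:A\to[s]$. For $z\in Z$, let $X^z$ consist of the pairs in which $w$ is a neighbor of $z$.

A choice of labels $a_w$ for the neighbors of $z$ is *consistent* if all the values $\pi_{wz}(a_w)$ agree. A set $e\subseteq X^z$ is a hyperedge of type $z$ if
$$\{f(a_w):(w,f)\in e\}=[s]\quad\text{for every consistent choice.}$$
Consistent choices exist by surjectivity, so $|e|\ge s$. The set $X^z$ is itself a hyperedge, and each type has at most $D=2^{d's^{|A|}}$ hyperedges. Thus $H$ is built in polynomial time, and we may take $\Delta=dD$.

If a labeling satisfies all edges, put $(w,f)$ in class $f(a_w)$. The classes have equal size, and each meets every hyperedge.

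Now take a "no" instance and a set $I$ with $|I|\ge\eta|X|$. Let $I_w=\{f:(w,f)\in I\}$, and call $w$ *heavy* if $|I_w|\ge(\eta/2)s^{|A|}$. At least a fraction $\eta/2$ of $W$ is heavy. Define
$$\Lambda_w=\{a\in A:\{f(a):f\in I_w\}\ne[s]\}.$$
Since $|I_w|\le(1-1/s)^{|\Lambda_w|}s^{|A|}$, a heavy $w$ has $|\Lambda_w|\le h$.

Call $z$ *good* if $I\cap X^z$ is a hyperedge of type $z$, and *bad* otherwise. For a bad $z$, some consistent choice misses a value of $[s]$. This choice has $a_w\in\Lambda_w$ for every neighbor $w$ of $z$. Label $z$ with its common projection. Label each $w$ with a uniformly random element of $\Lambda_w$ when this set is nonempty, and choose all other labels arbitrarily.

An edge from a heavy $w$ to a bad $z$ is satisfied with probability at least $1/h$. Such edges therefore form at most a fraction $\sigma h=\eta/4$ of all edges. By regularity of both sides, at least a fraction $\eta/2-\eta/4$ of $Z$ is good. Each good $z$ supplies a hyperedge inside $I$, and $|\mathcal E|\le D|Z|$. So $\delta=\eta/(4D)$ works. ∎

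We now turn a hypergraph with $X=[N]$ and $m$ nonempty hyperedges into a graph. The construction has positive integer parameters $t$, $L$ and $M$.

**CONSTRUCTION OF $G$**

**Step 1** *Inner words.* For each word $\alpha$ over the alphabet $\mathcal E$ of length less than $t$, create a copy $X_\alpha$ of $X$. Create also $r$ paths on $2N-1$ vertices, the *rails* of $\alpha$. Join vertex $j$ of $X_\alpha$ to vertex $2j-1$ of each of these rails. The rails of the empty word are the *root rails*.

**Step 2** *Terminals.* For each word of length $t$, create $r$ rails on $L$ vertices. Their vertices are the *terminals*.

**Step 3** *Nesting.* For each $\alpha$ of length less than $t$ and each $e\in\mathcal E$, let $e_\alpha$ be the copy of $e$ in $X_\alpha$. Join all of $e_\alpha$ to the first vertex of each rail of $\alpha e$. The graph built so far is a *block*. Let $b$ be its number of vertices.

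**Step 4** *Repetition.* Take $M$ blocks in a row. For each $q\le r$, join the last vertex of the $q$-th root rail of each block to the first vertex of the $q$-th root rail of the next.

The *branch* of a word $\alpha$ in a block consists of the vertices created for $\alpha$ and its extensions. Two separation properties hold:

- **(a)** Only vertices of root rails have neighbors outside their block.
- **(b)** Every path leaving the branch of $\alpha e$ passes through $e_\alpha$.

We measure a set $S\subseteq V$ in two ways. Among the $Mm^t$ words of length $t$ in all blocks, let $\tau(S)$ be the fraction whose branch meets $S$. Next, give each vertex of each $X_\alpha$ the mass $1/(Mtm^{|\alpha|}N)$, give all other vertices mass $0$, and let $\mu(S)$ be the mass of $S$. Each of the $t$ levels has mass $1/t$, so $\mu(V)=1$.

**Lemma 2** *Let $H$ have the "no" property of Lemma 1. If $S$ induces at most $g$ components, then*
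$$\tau(S)\le\mu(S)+\rho,\qquad\text{where }\rho=\eta+\frac1{\delta t}+\frac gM .$$

**Proof:** Both $\tau$ and $\mu$ are averages, over the blocks, of the corresponding quantities for one block. Call a block *exceptional* if it contains a whole component of $G[S]$ that misses its root rails. There are at most $g$ such blocks, and they contribute at most $g/M$ to $\tau(S)$.

Fix any other block. By (a), each vertex of $S$ in it is joined within $S$ to one of its root rails. Call $\alpha$ *reached* if $S$ meets its branch. If $\alpha e$ is reached, then $\alpha$ is reached, and $S$ meets $e_\alpha$ by (b).

Call a reached word $\alpha$ of length less than $t$ *thin* if $|X_\alpha\setminus S|\ge\eta N$. In that case $X_\alpha\setminus S$ contains at least $\delta m$ hyperedges, so at least $\delta m$ of the words $\alpha e$ are not reached. Let $\phi_\ell$ and $\theta_\ell$ be the fractions of the words of length $\ell$ that are reached and thin, respectively. Then
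$$\phi_{\ell+1}\le\phi_\ell-\delta\theta_\ell\qquad(0\le\ell<t).$$
Hence $\phi_\ell\ge\phi_t$ and $\sum_{\ell<t}\theta_\ell\le1/\delta$.

If $\alpha$ is reached and not thin, $S$ contains more than $(1-\eta)N$ vertices of $X_\alpha$. So the average of $|S\cap X_\alpha|/N$ over the words of length $\ell$ is at least
$$(1-\eta)(\phi_\ell-\theta_\ell)\ge\phi_t-\theta_\ell-\eta .$$
Averaging over $\ell<t$ shows that the value of $\mu$ for this block is at least $\phi_t-1/(\delta t)-\eta$. The value of $\tau$ for this block is $\phi_t$. ∎

**Proof of Theorem 1:** Apply Lemma 1 with $s=\max\{k,\lceil1/\varepsilon\rceil\}$ and $\eta=\varepsilon/4$. Build $G$ with
$$t=\lceil 8/(\varepsilon\delta)\rceil,\qquad L=tN,\qquad M=b^{\lceil2/\varepsilon\rceil}.$$
The graph is connected. Since $t$ is constant, $n=Mb$ is polynomial in the size of $H$. For $g\le n^{1-\varepsilon}$ we have $g/M\le bM^{-\varepsilon}\le1/b\le1/t$, and therefore $\rho\le\varepsilon/2$.

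Put $T=Mm^tL$, and define weights as follows.

- A terminal on a $q$-th rail has weight $1$ and *accepts* only color $q$.
- If $r<k$, a vertex $i\in X_\alpha$ has weight $T\mu(\{i\})=m^{t-|\alpha|}\le n$ and accepts exactly the free colors.
- All remaining vertices have weight $0$.

Let $c_{iq}$ be $0$ if $i$ accepts $q$, and the weight of $i$ otherwise. The total weight is $\kappa T$, and each color is accepted by weight exactly $T$. Thus $U=(\kappa-1)T$. If $r=k$, all costs are $0$ or $1$.

Suppose $H$ is a "yes" instance. For $q\le r$, give color $q$ to all $q$-th rails and to the $q$-th class of every $X_\alpha$. Give color $k$ to the other classes. Each $e_\alpha$ contains a vertex of color $q$, which links the $q$-th rails of $\alpha$ and $\alpha e$. Every vertex of $X_\alpha$ is adjacent to all rails of $\alpha$, and the root rails are linked in Step 4. So each bounded color is connected. The cost is $0$ if $r=k$, and $rT/s=U/s\le\varepsilon U$ otherwise.

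Suppose $H$ is a "no" instance, and each bounded color of $P$ has at most $n^{1-\varepsilon}$ components. By Lemma 2, the vertices that accept their color have total weight at most
$$T\sum_{q\le r}\tau(P_q)+T\sum_{q>r}\mu(P_q)\;\le\;T\sum_{q=1}^k\mu(P_q)+r\rho T\;=\;T+r\rho T .$$
Since $r\le2(\kappa-1)$, we obtain
$$c(P)\ge U-r\rho T\ge(1-2\rho)U\ge(1-\varepsilon)U .$$

It remains to check the graph classes. All degrees are at most $k(\Delta+1)$. A block is bipartite, one side being the odd-numbered rail vertices. Exchanging the sides in every second block gives a bipartition of $G$.

For the chordal case, turn each of the following sets into a clique:

- the union of all root rails;
- for each $\alpha$ of length less than $t$ in each block, the set $X_\alpha$ together with the rails of $\alpha$;
- for each $\alpha e$ in each block, the set $e_\alpha$ together with the rails of $\alpha e$.

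Arranged along the trees of words, with the first set on top, these cliques are the bags of a tree decomposition. Hence the new graph is chordal. Added edges do not harm the "yes" case, and the "no" case uses only (a) and (b), which still hold. ∎

**Corollary 1** *Fix $k\ge2$, $1\le r\le k$, $\gamma_1,\dots,\gamma_r$ and $\varepsilon>0$, and let the other colors be free. Unless P = NP, no polynomial algorithm approximates Max γ-CAP with ratio $1/\kappa+\varepsilon$, on either graph class of Theorem 1. This remains true if its output may have $n^{1-\varepsilon}$ components in each bounded color.*

**Proof:** Use the instances above with a parameter $\varepsilon'<\varepsilon$. Let $p_{iq}$ be the weight of $i$ if $i$ accepts $q$, and $0$ otherwise. The profit of $P$ is $\kappa T-c(P)$. In the "yes" case the optimum is at least $(1-\varepsilon')\kappa T$. In the "no" case, for large $n$, every permitted output has profit at most $(1/\kappa+\varepsilon')\kappa T$. For small $\varepsilon'$, the algorithm would separate the two cases. ∎

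**Corollary 2** *Fix $k\ge2$, $g\ge1$ and $0<\varepsilon<1/2$. Given a connected bipartite graph, of degree bounded in terms of $k$ and $\varepsilon$, with every vertex colored by one of $k$ colors, it is NP-hard to distinguish these cases:*

- *Yes: recoloring at most $n^\varepsilon$ vertices makes every color connected.*
- *No: at least $(1-1/k-\varepsilon)n$ vertices must be recolored to leave at most $g$ components per color.*

**Proof:** Take $r=k$, and choose $s,\eta,t$ as in Theorem 1 for the parameter $\varepsilon/2$. Set $M=gt$, so that $\rho\le\varepsilon/4$. The number $n_0$ of non-terminals does not depend on $L$. Set $L=\lceil2n_0/\varepsilon\rceil^{\lceil1/\varepsilon\rceil}$, which gives $n_0\le(\varepsilon/2)n^\varepsilon$.

Color each terminal with the color it accepts, and the other vertices arbitrarily. In the "yes" case only non-terminals need to change. In the "no" case the number of terminals that must change is at least
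$$(1-\varepsilon/2)U=(1-\varepsilon/2)(1-1/k)(n-n_0)\ge(1-1/k-\varepsilon)n.\qquad∎$$

Spreading the most frequent color over the graph changes at most $(1-1/k)n$ vertices, so this constant cannot be raised.

For two bounded colors the degree can be brought down to three. We replace the hypergraph by a gadget $J$, built from a Gap 3SAT-5 formula with $\nu$ variables.

- There are two paths $R_1$ and $R_2$, whose first vertices are the *inputs*. Each of their other vertices is used for exactly one of the attachments below.
- Each variable $x$ has a vertex $z_x$, adjacent to the root of a binary tree $Y_x$ with ten leaves. Two paths $Q_x$ and $Q_{\neg x}$ lead from $z_x$ to vertices of $R_2$.
- Each clause $C$ has a vertex $z_C$.
- Each occurrence $o$ of a literal $l$ in a clause $C$ contributes two interior vertices $u_o,v_o$ to $Q_l$, and two *guards*. Guard $u'_o$ is adjacent to $u_o$ and to a vertex of $R_1$. Guard $v'_o$ is adjacent to $v_o$ and to $z_C$.
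- The ten guards of $x$ are matched to the ten leaves of $Y_x$ by *test edges*.

The gadget has maximum degree three, and its inputs have degree one. A 2-coloring of $J$ is *anchored* if every vertex has a monochromatic path to an input. An edge is *split* if its ends have different colors.

**Lemma 3** *For a "yes" formula, $J$ has a coloring with both colors connected in which input $q$ has color $q$, all guards have color 1 and all tree leaves have color 2. For a "no" formula, every anchored coloring splits at most a fraction $1-\beta/30$ of the test edges.*

**Proof:** Given a satisfying assignment, use color 2 on $R_2$, on all $z_x$ and $Y_x$, and on the paths of the false literals. Use color 1 elsewhere. Color 2 is connected through $R_2$. The guards $u'_o$ are adjacent to $R_1$ and link it to the interiors of the paths of true literals. Each $z_C$, with its three guards, is attached to such an interior. So color 1 is connected too.

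Now consider an anchored coloring. Call $x$ *clean* if its ten test edges are split. A monochromatic path from a leaf of $Y_x$ to an input must then pass through $z_x$. So all these leaves have the color of $z_x$, and all guards of $x$ have the other color. Consequently, a monochromatic path from $z_x$ to an input runs along the whole of $Q_x$ or of $Q_{\neg x}$. Choose one such path and declare its literal false. Set the variables that are not clean arbitrarily.

Suppose a clause $C$ with three clean variables is falsified. Each of its guards $v'_o$ differs in color both from $v_o$ and from its matched leaf. Then no monochromatic edge leaves the set formed by $z_C$ and these three guards, which contradicts anchoring.

Every falsified clause thus contains a variable that is not clean. For a "no" formula there are at least $5\beta\nu/3$ such clauses, hence at least $\beta\nu/3$ such variables. So at least $\beta\nu/3$ of the $10\nu$ test edges are not split. ∎

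**Theorem 2** *For $k=r=2$ and every $0<\varepsilon<1/2$, Gap γ-CAP is NP-hard on graphs of maximum degree three with costs in $\{0,1\}$.*

**Proof:** Choose a constant $t\ge4/\varepsilon$ with $(1-\beta/30)^t\le\varepsilon/2$. Start from a root copy of $J$ and repeat the following $t-1$ times. Replace every current test edge by a new copy of $J$, joining the guard of the deleted edge to input 1 and its leaf to input 2. The result is a block, with $b\ge t$ vertices.

Take $M=b^{\lceil2/\varepsilon\rceil}$ blocks. For $q=1,2$, join the $q$-th inputs of their root copies by a path. The graph is connected and has maximum degree three. On each remaining test edge, the guard pays 1 for color 2 and the leaf pays 1 for color 1. All other costs are zero. Thus $U$ is the number of remaining test edges, and each of them that is not split costs 1.

For a "yes" formula, use the coloring of Lemma 3 in every copy. Both colors are connected and the cost is zero.

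For a "no" formula, take an assignment with at most $n^{1-\varepsilon}$ components per color. The blocks containing a whole component that misses their root inputs form a fraction at most $2n^{1-\varepsilon}/M\le2/b\le\varepsilon/2$. In any other block, every vertex has a monochromatic path to a root input. This has two consequences.

First, the coloring of each copy of $J$ is anchored once its test edges are restored. Indeed, such a path must visit an input of the copy. Any earlier excursion into nested copies connects the two ends of a deleted test edge, and can be replaced by that edge.

Second, if a deleted test edge is not split, all vertices nested inside it have the color of its ends. A remaining test edge can therefore be split only if all $t-1$ deleted edges enclosing it are split.

Applying Lemma 3 level by level, at most a fraction $(1-\beta/30)^t\le\varepsilon/2$ of the remaining test edges of the block are split. The total cost is at least $(1-\varepsilon)U$. ∎

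As in Corollary 1, the ratio $1/2+\varepsilon$ is NP-hard for Max γ-CAP on these graphs.

For fixed $\gamma_1,\gamma_2$, the same gap holds on induced subgraphs of the three-layer grid $\mathbb Z^2\times\{0,1,2\}$. Subdividing edges by vertices of zero cost changes neither the optimum nor $U$, so it is enough to embed a subdivision. Number the vertices and the edges. Represent edge $j=\{i,i'\}$ by the grid segment from $(2j,2i,2)$ to $(2j,2i',2)$, together with the points $(2j,2i,1)$ and $(2j,2i',1)$. Represent vertex $i$ by the shortest segment containing the points $(2j,2i,0)$ for its incident edges $j$. Since all degrees are at most three, these points induce a subdivision of the graph.

### 2.2 Polynomial Cases

The ratio in Corollary 1 is attained by the method of Example 1, adjusted for free colors and disconnected graphs.

**Proposition 1** *On feasible instances, Max γ-CAP can be approximated with ratio $1/\kappa$ in polynomial time.*

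**Proof:** Offer each component of $G$ the following $\kappa$ options. For $q\le r$, option $q$ gives color $q$ to the whole component. If $r<k$, one more option gives each vertex its most profitable free color. Choosing the best options, with option $q\le r$ used at most $\gamma_q$ times, is a transportation problem.

Let $P$ be optimal. In each component, consider the options corresponding to the colors that $P$ uses there. Their profits add up to at least the profit of $P$ on that component, so the best of them earns at least a fraction $1/\kappa$ of it. These choices use option $q\le r$ only in components that meet $P_q$, hence at most $\gamma_q$ times. ∎

The NP-completeness in [17] extends to planar graphs with one bounded color. The threshold does not. To show this we use contraction decomposition, as Hajiaghayi et al. [10] did for connected cuts.

**Proposition 2** *For $r=1$, and any $k\ge2$ and $\gamma_1$, Max γ-CAP has a polynomial-time approximation scheme on graphs excluding a fixed minor.*

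**Proof:** Put $p'_i=\max_{q>1}p_{iq}$. We seek a set $S$ with at most $\gamma_1$ components that maximizes $\sum_{i\in S}p_{i1}+\sum_{i\notin S}p'_i$.

By Bandyapadhyay et al. [3, Theorem 1.2], for every $h$ one can partition $V$ in polynomial time into sets $Z_1,\dots,Z_h$ such that each $G/Z_j$ has treewidth $O(h)$. Here $G/Z_j$ is obtained by contracting all edges inside $Z_j$. Take $h=\lceil1/\varepsilon\rceil$, add up the profits of contracted vertices, and solve each $G/Z_j$ exactly. The usual dynamic program does this in polynomial time. It records the chosen vertices of a bag, their partition into components, and the number of completed components. Undoing the contractions preserves both the profit and the number of components. Return the best of the $h$ solutions.

Let $S$ be optimal, and obtain $S_j$ by adding to $S$ every component of $G[Z_j]$ that meets $S$. This creates no new component, and $S_j$ corresponds to a solution in $G/Z_j$. The loss is at most $\sum_{i\in Z_j\setminus S}p'_i$. These $h$ quantities add up to at most the optimum, so one of them is at most $\varepsilon$ times the optimum. ∎

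We leave open the threshold on planar graphs with two or more bounded colors.

## 3 A Gap Between Two Formulations

Two formulations are proposed in [17]. We recall their linear relaxations for $\gamma=(1,\dots,1)$. All variables are non-negative.

In F1, each edge becomes two opposite arcs, and a new vertex $0$ sends an arc to every vertex. Write $y^q(\mathrm{in}\,S)$ for the sum of the variables $y^q$ over the arcs entering $S$. One minimizes $\sum c_{iq}x_{iq}$ subject to
$$\sum_q x_{iq}=1,\qquad \sum_i y^q_{0i}\le1,\qquad y^q(\mathrm{in}\,\{i\})=x_{iq},\qquad y^q(\mathrm{in}\,S)\ge x_{iq}\quad(i\in S\subseteq V).$$

In F2 there is a variable $\lambda_{Sq}$, of cost $\sum_{i\in S}c_{iq}$, for each connected set $S$ and color $q$. The constraints are
$$\sum_q\sum_{S\ni i}\lambda_{Sq}=1\quad(i\in V),\qquad\sum_S\lambda_{Sq}\le1\quad(q\in[k]).$$

The two bounds nearly always coincided in the experiments of [17]. In the worst case they lie at opposite ends of the interval $[0,U]$.

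**Proposition 3** *For every $k\ge2$ and $0<\varepsilon<1/2$, there is a connected instance with $\gamma=(1,\dots,1)$, costs in $\{0,1\}$ and $U>0$, on which the relaxation of F1 has value $0$ and that of F2 has value at least $(1-\varepsilon)U$.*

**Proof:** Let $\eta=\varepsilon/4$, and let $H$ consist of all $k$-subsets of a set of $\lceil k/\eta\rceil$ points. It has the "no" property of Lemma 1 with $\delta=1/m$. Build the instance from $H$ as in Theorem 1, with $r=k$ and without the chordal completion.

For F2, the vertices of $S$ that accept $q$ have weight at most $T\tau(S)$. By Lemma 2, every feasible $\lambda$ has cost at least
$$kT-T\sum_{S,q}\lambda_{Sq}\,(\mu(S)+\rho)\;\ge\;kT-T(1+k\rho)\;\ge\;(1-\varepsilon)U .$$

For F1, set $x_{iq}=1$ on the $q$-th rails and $x_{iq}=1/k$ on all sets $X_\alpha$. Set $y^q=1$ on the arc from $0$ to the first vertex of the $q$-th root rail of the first block. Do the same on the forward arcs of all $q$-th rails and of their links from Step 4. Set $y^q=1/k$ on the arcs from the $q$-th rail of $\alpha$ to $X_\alpha$, and on those from $e_\alpha$ to the $q$-th rail of $\alpha e$. All other variables are zero.

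This solution has cost zero. Since $|e|=k$, it satisfies the first three families of constraints. With capacities $y^q$, a unit of flow at the start of the $q$-th rail of $\alpha$ can run along that rail, divide equally among the vertices of $e_\alpha$, and gather at the start of the $q$-th rail of $\alpha e$. By induction, vertex $0$ can send one unit to any vertex of a $q$-th rail, and $1/k$ to any vertex of a set $X_\alpha$. The cut constraints follow. ∎
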